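# CONSTANT-FACTOR HEURISTICS FOR ALL POSITIVE FIRST-ORDER CENTER PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider bottleneck problems in which a fixed number of vertex sets must be chosen in a symmetric metric. Feasibility is described by a fixed first-order sentence in which the relation "within distance $W$" is never negated, and $W$ is to be minimized. We prove that every such problem has a deterministic polynomial-time approximation algorithm with a constant ratio. The sizes of all the chosen sets may be prescribed exactly, and no constraint other than the distance is relaxed. The ratio and the exponent of the running time depend on the sentence.

The key combinatorial object is a partition of bounded diameter, computed without knowledge of the solution. After a bounded number of merges, any solution can be moved onto it with all sizes preserved. We also show that, unless $P=NP$, no single ratio serves all sentences, and that the theorem fails if connectivity requirements or a freely chosen binary relation are allowed.

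## 1. Introduction.

Let $V$ be a set of $n$ vertices with symmetric nonnegative weights that satisfy the triangle inequality. Let $G(W)$ be the graph of the pairs of weight at most $W$. The power $G^c$ of a graph $G$ joins two vertices when $G$ has a path of at most $c$ edges between them.

Hochbaum and Shmoys [HS1] obtained their 2-approximation for the $k$-center problem by finding a dominating set of $G^2$ that is no larger than a minimum dominating set of $G$. They closed by suggesting that other hard problems might have such easily found intermediate solutions. Many examples have been found since, beginning with [HS2]. We show that the logical form of a problem can be enough to guarantee one.

Fix symbols $A_1,\dots,A_d$ for *input sets* and $S_1,\dots,S_p$ for *solution sets*. A *specification* $\varphi$ is a sentence built with $\wedge$, $\vee$ and the vertex quantifiers $\exists,\forall$ from the following formulas:

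- $A_i(x)$, $S_i(x)$, $x=y$, and their negations;
- $E(x,y)$, which says that $x$ and $y$ are equal or adjacent;
- $T_j(x)$, for $j=1,\dots,g$, which says that at least $\alpha_j$ vertices $y$ satisfy $E(x,y)\wedge\beta_j(y)$. Here $\beta_j$ is a fixed Boolean combination of the input and solution sets.

Since $E$ and $T_j$ are never negated, adding edges preserves the truth of $\varphi$.

An instance of the *$\varphi$-center problem* consists of the weights, the input sets, positive integers $\alpha_1,\dots,\alpha_g$, and a list $\Gamma\subseteq\{0,\dots,n\}^p$. Sets $S_1,\dots,S_p$ are *feasible in a graph* if they satisfy $\varphi$ there and $(|S_1|,\dots,|S_p|)\in\Gamma$. The problem is to find sets that are feasible in $G(W)$ with $W$ as small as possible.

For example, the $k$-center problem has the specification $\forall x\exists y\,(S_1(y)\wedge E(x,y))$. Other requirements are added as follows.

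- The $k$-supplier problem restricts centers and clients to input sets.
- Outliers form a second solution set, whose members are excused from being served.
- A Boolean combination of sets can be named by another solution set. This gives upper, lower or exact quotas on centers and served clients in a fixed number of groups, which may overlap.
- Fault tolerance replaces the existential quantifier by a formula $T_j$.

All of these can be imposed together, and facilities of several kinds may interact. For instance, each site may hold at most one of a clinic, a laboratory and a hospital. Each clinic may need a laboratory nearby, and each served client may need either a hospital or $\alpha$ clinics nearby.

Our main result, Theorem 1, is that **for every specification $\varphi$, the $\varphi$-center problem has a polynomial-time $c$-approximation algorithm, where $c$ depends only on $\varphi$.** More precisely, let $\sigma(G)$ be the set of size vectors of the solutions of $\varphi$ in an undirected graph $G$. We compute a set $\Sigma$, together with witnesses in $G^c$, such that

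$$\sigma(G)\subseteq\Sigma\subseteq\sigma(G^c).\tag{$*$}$$

For domination, with $c=2$, this is the relation found in [HS1].

Constant ratios were known for outliers [CKMN], for fault tolerance [KPS], and for lower bounds on cluster size [A]. Several simultaneous quotas proved harder. For the colorful $k$-center problem of [BIPV], which has a coverage quota for each of a fixed number of groups, constant ratios without extra centers were obtained in [AAKZ] and [JSS].

The most general earlier results that we know are those of Chakrabarty and Negahbani [CN] and of Anegg, Vargas Koch and Zenklusen [AVZ]. In both, one set of centers is chosen from a down-closed family, a client is served by any nearby center, and coverage is bounded from below. We allow any rule of service that a specification can express, and we meet all counts exactly. On the other hand, those papers treat matroid and knapsack constraints, which we do not. Our constants are large and improve none of the known ratios.

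There are also approximation theorems for first-order problems on restricted classes of sparse graphs [DGKS], [D]. These approximate the size of the solution. Here the graph is arbitrary, and only the distance is approximated.

The proof has two stages. First we show that a solution in $G$ remains a solution in some disjoint union of cliques, each of bounded diameter in $G$. Then we move these cliques onto one of polynomially many partitions, where dynamic programming applies.

The plan of computing a partition independent of the solution, by greedy coarsening for one group at a time, comes from [AVZ], which builds on [IV] and [CKMN]. The first stage uses Ehrenfeucht–Fraïssé games and the usual halving of distances (see [L]). The main new step is the exchange argument of §4.

We use the following notation. Distances $\operatorname{dist}(x,y)$, balls $B(x,r)$ and diameters are measured by numbers of edges in the whole graph $G$. The diameter of a partition is the largest diameter of a part. A set is *cut* if it is not contained in one part. Vectors are compared coordinatewise. A *constant* depends only on $\varphi$.

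## 2. Powers of graphs and coarse partitions.

We first record the threshold argument of [HS1].

LEMMA 1. *Suppose that a polynomial-time algorithm, given a graph $G$, either returns sets feasible in $G^c$ or correctly reports that none are feasible in $G$. Then the $\varphi$-center problem has a $c$-approximation algorithm.*

PROOF. Run the algorithm on $G(W)$ for $W=0$ and for each weight $W$, in increasing order. If the instance is feasible, the first success has $W$ at most the optimum. By the triangle inequality, $G(W)^c\subseteq G(cW)$. ∎

We need two properties of partitions. Let $X\subseteq V$, and let $K$ and $H$ be positive integers.

A partition is *$(X,K,H)$-rich* if the following holds whenever $x\in X$ and $B(x,H)$ is cut: every part that meets $B(x,H)$ contains $K$ disjoint balls $B(y,H)$ with $y\in X$.

Now let $\mu$ be a positive function on $X$. A partition is *$(X,\mu,K,H)$-graded* if, for some $t\ge0$, there are parts $P_1,\dots,P_t$ (not necessarily distinct), numbers $\theta_1\ge\dots\ge\theta_t>\theta_{t+1}=0$, and disjoint $K$-element sets $Y_1,\dots,Y_t\subseteq X$ with these properties:

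**(G1)** The balls $B(y,H)$, $y\in Y_1\cup\dots\cup Y_t$, are disjoint. If $y\in Y_i$, then $\mu(y)\ge\theta_i$ and $B(y,H)$ lies in one of $P_1,\dots,P_i$.

**(G2)** For $0\le i\le t$, if $x\in X$, $\mu(x)>\theta_{i+1}$ and $B(x,H)$ is cut, then $B(x,H)\subseteq P_1\cup\dots\cup P_i$.

Both properties survive the merging of parts. The next two lemmas can therefore be applied repeatedly.

LEMMA 2. *A partition of diameter at most $D$ can be coarsened in polynomial time to an $(X,K,H)$-rich partition whose diameter is bounded in terms of $D,K,H$.*

PROOF. Form a graph $Q$ whose nodes are the parts. Two parts are adjacent if some ball $B(x,H)$ with $x\in X$ meets both. Choose a maximal set of nodes at pairwise distance greater than $4K$ in $Q$, and merge each node with a nearest chosen node. The new diameter is at most $(8K+1)(D+2H)$.

Let $P$ be a new part, with chosen node $Q_0$. It contains every node within distance $2K$ of $Q_0$. If $P$ meets a ball $B(x,H)$, $x\in X$, that is still cut, then $P$ is not a whole component of $Q$. Hence $Q$ has a shortest path $Q_0,Q_1,\dots,Q_{2K}$.

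For $0\le i<K$, take a ball that witnesses the edge $Q_{2i}Q_{2i+1}$. Every node meeting this ball is at distance $2i$ or $2i+1$ from $Q_0$. So these $K$ balls are disjoint and lie in $P$. ∎

LEMMA 3. *A partition of diameter at most $D$ can be coarsened in polynomial time to an $(X,\mu,K,H)$-graded partition whose diameter is bounded in terms of $D,K,H$.*

PROOF. Put $s=2D+4H$ and $R=4Ks$, and order $X$ by nonincreasing $\mu$. Call $x\in X$ *supported* if $B(x,R)$ contains $K$ vertices of $X$, none later than $x$, at pairwise distance greater than $s$. We regard $K$ as fixed, so this can be tested by enumeration.

Scan the supported vertices in order, and select each one that is at distance greater than $2R+s$ from those already selected. Let $z_1,\dots,z_t$ be the selected vertices. Put $\theta_i=\mu(z_i)$, and let $Y_i$ be a set of $K$ vertices witnessing that $z_i$ is supported. All vertices of $\bigcup Y_i$ are at pairwise distance greater than $s$. We merge in three rounds.

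First, for each $y\in\bigcup Y_i$, merge the parts that meet $B(y,H)$. No part meets two of these balls, so the diameter becomes at most $2D+2H$.

Second, for each unsupported $x\in X$, merge the parts that meet $B(x,H)$. If two of these balls end in the same part, their centers are joined by a chain of unsupported vertices with steps of length at most $s$. Such a chain cannot reach distance $2sK$ from its start. Otherwise, for each $0\le i<K$, it would contain a vertex whose distance from the start lies in $[2si,2si+s)$. These $K$ vertices have pairwise distances greater than $s$ and less than $R$, so the latest of them in the order would be supported. Thus the diameter stays bounded.

Third, for $i=1,\dots,t$, merge into one part $P_i$ all parts that meet $B(z_i,2R+s+H)$ and are not in $P_1\cup\dots\cup P_{i-1}$. If there are none, put $P_i=P_1$. The diameter again stays bounded.

Property (G1) follows from the first and third rounds. If $x\in X$ and $B(x,H)$ is cut, then $x$ is supported, by the second round. So $x$ is within distance $2R+s$ of some $z_j$ with $\theta_j\ge\mu(x)$, and $B(x,H)\subseteq P_1\cup\dots\cup P_j$. If $\mu(x)>\theta_{i+1}$, then $j\le i$. This proves (G2). ∎

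## 3. The clustering problem.

Introduce new solution sets $S'_1,\dots,S'_g$, and let $\psi$ be $\varphi$ with each $T_j(x)$ replaced by $S'_j(x)$. Let $q\ge1$ bound the quantifier depth of $\psi$.

The *label* of a vertex records which input sets contain it. Its *color* records which of all the sets $A_i,S_i,S'_j$ contain it. Let $L$ and $C$ be the sets of possible labels and colors, and let $\lambda(a)$ be the label of the color $a$. Choosing the solution sets amounts to giving each vertex a color with the correct label. All our colorings respect labels in this way.

The *vector* of a colored set is the vector $u\in\mathbb Z_{\ge0}^C$ of its color counts. Its *type* is $(\min(u_a,q))_{a\in C}$. We call $u$ *sound* if, for each $j$, the presence of a vertex of $S'_j$ implies the presence of at least $\alpha_j$ vertices satisfying $\beta_j$. A sum of sound vectors is sound.

A *cluster graph* is a colored disjoint union of cliques, called *clusters*. A *clustering* is a coloring and a partition of $V$ such that every part has a sound vector and the corresponding cluster graph satisfies $\psi$. That graph then satisfies $\varphi$, because $S'_j(x)$ implies $T_j(x)$ in it. Hence a clustering of diameter at most $c$ gives a solution of $\varphi$ in $G^c$.

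LEMMA 4. *In a cluster graph, merging clusters preserves the truth of $\psi$. Moreover, the truth of $\psi$ depends only on the number of clusters of each type, counted up to $q$.*

PROOF. Merging adds edges, which proves the first claim. For the second, play the $q$-round Ehrenfeucht–Fraïssé game. Match each newly visited cluster with an unvisited cluster of the same type. Match each new vertex with an unused vertex of the same color in the matched cluster. The counts agree up to $q$, so these replies always exist. ∎

LEMMA 5. *There is a constant $h\ge1$ such that every solution of $\varphi$ in $G$ extends to a clustering of diameter at most $h$.*

PROOF. Let $S'_j$ be the set of vertices that satisfy $T_j$ in $G$. Then $G$ satisfies $\psi$. Starting from singletons, apply Lemma 2 to the set of vertices of each color, with $K=q$ and $H=2^q$. The resulting partition has constant diameter.

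If a color occurs in a part, that part contains the entire neighborhood of some vertex of this color. So every part is sound.

Call a color *abundant* in a part $P$ if $P$ contains $q$ disjoint balls of radius $2^q$ whose centers have that color. Richness gives:

$$\text{if }\operatorname{dist}(x,P)\le2^q\text{ and the color of }x\text{ is not abundant in }P,\text{ then }B(x,2^q)\subseteq P.\tag{1}$$

To transfer $\psi$ to the cluster graph, we play a game of $q$ rounds. In round $i$ the opponent picks either $x_i$ in $G$ or $y_i$ in the cluster graph, and we pick the other. Write $[y]$ for the part containing $y$. We maintain four conditions:

(a) $x_i$ and $y_i$ have the same color, and $x_i=x_j$ exactly when $y_i=y_j$.

(b) $\operatorname{dist}(x_i,[y_i])\le2^q-2^{q-i}$.

(c) If $i<j$ and $\operatorname{dist}(x_i,x_j)\le2^{q-j}$, then $[y_i]=[y_j]$.

(d) If the color of $y_i$ is not abundant in $[y_i]$, then $x_i=y_i$.

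A repeated vertex receives its earlier reply, which preserves the conditions. Consider a new vertex in round $r$.

Suppose that the opponent picks $x_r$. By (c), all earlier $x_i$ within distance $2^{q-r}$ of $x_r$ have the same part $[y_i]$. Call this part $P$; if there is no such $x_i$, put $P=[x_r]$. By (b), $\operatorname{dist}(x_r,P)\le2^q-2^{q-r}$. If the color of $x_r$ is abundant in $P$, reply with an unused vertex of that color in $P$. Otherwise $x_r\in P$ by (1), and we reply $y_r=x_r$. This vertex is unused by (d).

Suppose that the opponent picks $y_r$, and put $P=[y_r]$. If its color is abundant in $P$, one of the $q$ disjoint balls contains no earlier $x_i$, and we reply with the center of that ball. Otherwise we reply $x_r=y_r$. In this case $B(x_r,2^q)\subseteq P$. So by (b), every earlier $x_i$ within distance $2^{q-r}$ of $x_r$ has $[y_i]=P$, which gives (c). It also shows that $x_r$ is unused: if $x_r=x_i$, then (d) would give $y_i=y_r$.

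Thus (a)–(d) can be maintained. By (a) and (c), the map $x_i\mapsto y_i$ preserves colors, equality, inequality and $E$. Induction on formulas now shows that every sentence of depth at most $q$ in which $E$ is not negated passes from $G$ to the cluster graph. In this induction, an existential quantifier uses a move of the opponent in $G$, and a universal quantifier uses a move in the cluster graph. In particular, the cluster graph satisfies $\psi$. ∎

## 4. Moving a clustering onto a known partition.

The partition of Lemma 5 depends on the unknown solution. We now build one that does not.

For $r\ge0$, let $\langle r\rangle$ be the largest of $0,1,\alpha_1,\dots,\alpha_g$ that is at most $r$. The *profile* of a cluster with vector $u$ is the vector $\pi$ with $\pi_a=\langle|C|u_a\rangle$. It has the same support as $u$, and $\pi\le|C|u$.

Let $V_\ell$ be the set of vertices with label $\ell$. Put

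$$\nu_\ell(x)=\big\langle\,|C|\cdot|B(x,h)\cap V_\ell|\,\big\rangle,$$

and let $\nu^i(x)$ be the coordinatewise maximum of $\nu$ over $B(x,ih)$. As $i$ grows, each coordinate increases at most $g+1$ times. So the least $i\ge0$ with $\nu^i(x)=\nu^{i+1}(x)$ is at most $|L|(g+1)$. For this $i$, we call $\nu^i(x)$ the *pattern* of $x$. Put

$$H=(|L|(g+1)+2)h.$$

Given a pattern $\Lambda$, call a profile $\pi$, or a cluster with that profile, *$\Lambda$-small* if $\pi_a\le\Lambda_{\lambda(a)}$ for all $a$. If $x$ has pattern $\Lambda$, then every clustering of diameter at most $h$ satisfies the following.

**(P1)** The cluster containing $x$ is $\Lambda$-small.

**(P2)** For each label $\ell$, the $\Lambda$-small clusters inside $B(x,H)$ together contain at least $\Lambda_\ell/|C|$ vertices of $V_\ell$.

Indeed, every $y\in B(x,(i+1)h)$ has $\nu(y)\le\Lambda$. Its cluster lies in $B(y,h)\subseteq B(x,H)$ and is therefore $\Lambda$-small. This gives (P1). For (P2), apply the same observation to the vertices of $B(x',h)$, where $x'\in B(x,ih)$ has $\nu_\ell(x')=\Lambda_\ell$.

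A *class* is the set $X$ of all vertices with a given label and a given pattern. For $x\in X$, put $\mu_X(x)=|X\cap B(x,h)|$. Define the constants

$$b=\max\Big\{8,\ (q+1)^{|C|},\ \big(|C|(g+2)^{|C|}\big)^{|L|}\Big\},\qquad K_0=b^4,\quad K_1=b^{10},\quad K=b^{12}.$$

Thus $b$ bounds $q$ and the numbers of labels, colors, types, patterns, classes and profile–color pairs. It also bounds the number of ways to assign a profile–color pair to each label.

Starting from singletons, apply Lemmas 2 and 3 to each class. In polynomial time we obtain a partition $\mathcal P$, of constant diameter $D$, that is $(X,K,H)$-rich and $(X,\mu_X,K,H)$-graded for every class $X$.

For $Z\subseteq V$, let $\mathcal P[Z]$ be obtained from $\mathcal P$ by merging, for each $x\in Z$, the parts that meet $B(x,h)$. This partition is still rich and graded. If $|Z|\le b^7$, its diameter is at most

$$c=b^7(2D+2h).$$

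LEMMA 6. *For every clustering of diameter at most $h$, there are a set $Z$ with $|Z|\le b^7$ and a coloring that makes $\mathcal P[Z]$ a clustering with exactly the same number of vertices of each color.*

PROOF. We shall dissolve the cut clusters and redistribute their colors. The guiding observation is that a part containing the vector $q\pi$, for a suitable profile $\pi$, can accept any further amount of the colors in the support of $\pi$. We call $q\pi$ a *seed*. We can afford only a few seeds of each profile, and the graded property will show that they suffice.

*Choice of $Z$.* Putting a vertex of a cluster into $Z$ makes that cluster uncut. Do this for $q$ clusters of each type, or for all of them if there are fewer.

Next, suppose that for some class $X$ and profile $\pi$ the number of cut clusters of profile $\pi$ that meet $X$ is between $1$ and $K_0-1$. Make all these clusters uncut, and repeat. An uncut cluster stays uncut, so each pair $(X,\pi)$ is treated at most once. Hence $|Z|\le b^2+b^2K_0\le b^7$.

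From now on, parts are those of $\mathcal P[Z]$. We have arranged the following.

**(Z1)** The type of any cut cluster is the type of at least $q$ uncut clusters.

**(Z2)** For each class $X$ and profile $\pi$, the number of cut clusters of profile $\pi$ that meet $X$ is zero or at least $K_0$.

Call a cluster *loose* if it is cut, or if it lies in a part that contains at least $K_0$ clusters of its profile. The other clusters are *fixed*, and their vertices keep their colors.

Call a part *$\Lambda$-rich* if it contains $K_1$ disjoint balls of radius $H$ whose centers have pattern $\Lambda$.

*Items.* Fix a class $X$ with pattern $\Lambda$, and let $t,P_i,\theta_i,Y_i$ be given by the graded property for $X$.

For $y\in Y_i$, the set $X\cap B(y,h)$ has at least $\theta_i$ vertices. Choose a profile $\pi(y)$ whose clusters contain at least $\theta_i/b$ of them, and let $X_y$ be the set of these vertices. The clusters that meet $X_y$ lie in $B(y,H)$, so they are uncut.

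*Retain* $y$ if its part contains at least $K_1$ vertices $y'\in\bigcup Y_i$ with $\pi(y')=\pi(y)$. In each part, fewer than $bK_1$ vertices of $\bigcup Y_i$ fail this test. If $y$ is retained, then by (G1) its part is $\Lambda$-rich and the clusters meeting $X_y$ are loose.

The *items* of $X$ are of two kinds.

- Each cut cluster $U$ that meets $X$ is an item. Its profile is that of $U$, and its *donor* is $U$.
- Each retained $y$ is an item. Its profile is $\pi(y)$, and its donor is one cluster that meets $X_y$.

Distinct items of $X$ have distinct donors. By (P1), their profiles are $\Lambda$-small. Every part that meets a donor is $\Lambda$-rich; for a cut donor this follows from $(X,K,H)$-richness.

Let $N_\pi$ be the number of items of $X$ with profile $\pi$. By (Z2) and the rule for retention, $N_\pi$ is zero or at least $K_0$. If $N_\pi>0$, then $t\ge1$ (for cut clusters, use (G2) with $i=t$), and we put

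$$m_\pi=\min\{t,\lfloor N_\pi/K_0\rfloor\}\ge1.$$

We first redistribute the colors fractionally. Give each vertex of a loose cluster one unit of divisible *paint* of its color. In the three steps below, the total amount of each color is preserved, and so is the amount of each label in each part. Paint withdrawn in a given color from a set of vertices is taken evenly from its vertices of that color.

*Step 1: a common filler.* Fix a pattern $\Lambda$, a $\Lambda$-rich part $P$, and a label $\ell$ with $\Lambda_\ell>0$. By (P2), each of the $K_1$ balls in $P$ has a pair $(\pi,a)$ with the following properties: $\pi$ is $\Lambda$-small, $\lambda(a)=\ell$, and the clusters of profile $\pi$ in the ball contain at least $\Lambda_\ell/b^2$ vertices of color $a$.

One pair $(\pi^\ell,a^\ell)$ serves for at least $K_1/b\ge K_0$ balls, so the clusters concerned are loose. Let $v$ be the sum of the vectors of the loose clusters inside $P$. Then

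$$v\ge K_1\pi^\ell/b^2,\qquad v_{a^\ell}\ge K_1\Lambda_\ell/b^3.\tag{2}$$

Call the list of the pairs $(\pi^\ell,a^\ell)$ the *signature* of $P$.

The vector $q\sum_\ell\pi^\ell$ has at most $b^3\Lambda_{\ell'}$ units of each label $\ell'$. For each $\ell$ with $\Lambda_\ell>0$, add the color $a^\ell$ until there are exactly $2b^3\Lambda_\ell$ units of label $\ell$. Call the resulting vector a *packet*, and call the added paint its *filler*. A packet is determined by its signature, and it has at least $b^3\Lambda_\ell$ units of filler of each label $\ell$. By (2), it is at most $2b^6v/K_1\le v/b^3$.

Each $\Lambda$-rich part makes $b$ packets from the loose clusters inside it. There are at most $b$ signatures. So the packets of the most common signature are at least as numerous as the $\Lambda$-rich parts. Permute the packets so that every $\Lambda$-rich part receives $b$ of them, including one of this common signature. All packets have the same label totals, so this is allowed.

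Do this for every pattern. A vertex loses at most $b\cdot b/b^3=1/b$ of its original paint.

*Step 2: seeds.* Take a class $X$ with pattern $\Lambda$, and a profile $\pi$ with $N_\pi>0$. Put one seed $q\pi$ into each of the distinct $\Lambda$-rich parts among $P_1,\dots,P_{m_\pi}$. The $N_\pi$ donors supply this paint in equal shares.

Each seeded part gives up filler from its packet of the common signature for $\Lambda$, with the same label totals as the seed. This filler goes to the parts from which the donated paint was taken, replacing it label by label. These parts are all $\Lambda$-rich.

Do this for every $X$ and $\pi$. For a given pattern $\Lambda$, a part receives at most $b$ seeds, one for each pair of a label and a profile. Each has at most $b^2\Lambda_\ell$ units of label $\ell$, so there is enough filler. For each class, a donor with vector $u$ gives at most $q\pi/K_0\le u/b^2$. Hence a vertex loses at most $1/b$ of its original paint in this step.

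*Step 3: the remaining paint of the cut clusters.* Fix a class $X$, and give each of its items a *load*.

- The load of a cut cluster $U$ is all the original paint still on $U\cap X$. Its amount is at most $\mu_X(x)$ for every $x\in U\cap X$.
- The load of a retained $y\in Y_i$ is $\theta_i/(4b)$ units of original paint, taken evenly from $X_y$. This is at most $1/4$ from each vertex.

All these loads have the same label. Remove them, and let the *room* of a part be the amount removed from it. We claim that they can be put back, filling all the room exactly, so that loads of profile $\pi$ go only to $P_1,\dots,P_{m_\pi}$.

The total load equals the total room. So, by the max-flow min-cut theorem, it suffices to check the following. Let $\mathcal T$ be a nonempty set of profiles of items, and put

$$m=\max_{\pi\in\mathcal T}m_\pi,\qquad \Omega=P_1\cup\dots\cup P_m.$$

Then the total load with profiles in $\mathcal T$ must be at most the room in $\Omega$.

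If $m=t$, every load came from $\Omega$, by (G1) and (G2), and the condition holds.

Suppose that $m<t$. Each $\pi\in\mathcal T$ has $N_\pi<(m+1)K_0\le2mK_0$. So at most $2bK_0m$ items have profiles in $\mathcal T$. A load that did not come entirely from $\Omega$ has amount at most $\theta_{m+1}$. This follows from (G2) for a cut cluster, and from (G1) for a retained vertex. Thus the load with profiles in $\mathcal T$ that came from outside $\Omega$ is at most

$$2bK_0m\,\theta_{m+1}.\tag{3}$$

On the other hand, the $Km$ vertices of $Y_1\cup\dots\cup Y_m$ lie in at most $m$ parts. The number of them that are retained and have profiles outside $\mathcal T$ is therefore at least

$$(K-bK_1-2bK_0)m\ge8b^2K_0m.$$

Each leaves room at least $\theta_{m+1}/(4b)$ in $\Omega$. Together they leave at least the amount (3). The load with profiles in $\mathcal T$ that came from inside $\Omega$ leaves its own room there. This proves the claim.

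Every part with positive room meets a donor and so is $\Lambda$-rich, where $\Lambda$ is the pattern of $X$. Hence every load arrives in a part that holds a seed of its profile.

Carry out this step for every class. Each vertex belongs to one class. So no original paint remains on the cut clusters, and each vertex of an uncut loose cluster keeps at least $1-2/b-1/4\ge1/2$ of its original paint.

*Rounding.* Let $z_P$ be the vector of all the paint now in $P$. Let $\Pi_P$ be the set of profiles $\pi$ of loose clusters for which $z_P\ge q\pi$. Then:

(i) $\Pi_P$ contains the profile of every loose cluster inside $P$.

(ii) Every color present in $z_P$ is in the support of a profile in $\Pi_P$.

For (i), at least $K_0$ clusters of that profile $\pi$ have kept half their paint, and $K_0\pi/(2|C|)\ge q\pi$.

For (ii), consider each source of paint. Original paint is covered by (i). Every packet has kept its base $q\sum_\ell\pi^\ell$, whose support includes its filler colors. The filler moved in Step 2 went to parts holding a packet of the same signature. A seed covers its own colors and those of the loads sent to it.

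Now keep the sets $\Pi_P$ fixed, and consider the following conditions on the numbers $z_P(a)$:

- the total of each color, and the total of each label in each part, have their present values;
- $z_P(a)\ge q\pi_a$ for all $\pi\in\Pi_P$;
- $z_P(a)=0$ if $a$ is in the support of no profile in $\Pi_P$.

This is a transportation problem with integer data, between the pairs (part, label) and the colors. We have a fractional solution, so there is an integer one. Denote it again by $z_P$, and recolor the vertices of loose clusters in each part $P$ according to it. The number of vertices of each color is unchanged.

*The result is a clustering.* Suppose that $z_P$ counts a vertex of $S'_j$. Its color is in the support of some $\pi\in\Pi_P$. An original cluster of profile $\pi$ contains that color and is sound. So its vector $u$ has $|C|u_a\ge\alpha_j$ for some color $a$ satisfying $\beta_j$. Hence $z_P(a)\ge\pi_a\ge\alpha_j$. Thus $z_P$ is sound, and so is its sum with the vectors of the fixed clusters in $P$.

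It remains to verify $\psi$. For each profile $\pi$ of a loose cluster, choose an original cluster $U_\pi$ of that profile whose type is shared by at least $q$ uncut clusters. If $\pi$ is the profile of a cut cluster, this is possible by (Z1). Otherwise, at least $K_0/b\ge q$ of the uncut clusters of profile $\pi$ have the same type.

Form an auxiliary cluster graph by taking, for each part $P$, the original clusters inside $P$ and $q$ copies of $U_\pi$ for each $\pi\in\Pi_P$. Counted up to $q$, it has the same number of clusters of each type as the original clustering. By Lemma 4, it satisfies $\psi$. It still does after we merge, for each $P$, the clusters taken for $P$.

This merged cluster has the same type as the recolored part $P$. A color in the support of some $\pi\in\Pi_P$ occurs at least $q$ times in both. By (i), any other color occurs in both only on the fixed clusters inside $P$. A second use of Lemma 4 shows that the recolored partition satisfies $\psi$. ∎

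## 5. The algorithm.

The exchanges of §4 occur only in the analysis. The algorithm searches the colorings of the partitions $\mathcal P[Z]$ directly.

The *state* of a collection of colored parts consists of the total number of vertices of each color and the number of parts of each type, the latter counted up to $q$.

**Algorithm $\varphi$-center.** INPUT: An undirected graph $G$, the input sets, the integers $\alpha_j$, and the list $\Gamma$.

OUTPUT: A clustering of diameter at most $c$ whose size vector is in $\Gamma$, or a report that no sets are feasible in $G$.

```
begin
  compute the patterns, the classes and the partition 𝒫 of §4
  for all Z ⊆ V with |Z| ≤ b^7 do
    begin
      F := {the empty coloring}
      for all parts P of 𝒫[Z] do
        begin
          extend each member of F by each sound vector
            whose label totals are those of P
          F := one extended coloring for each state reached
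        end
      if some member of F has its size vector in Γ
          and its cluster graph satisfies ψ
        then output it and halt
    end
  report that no sets are feasible in G
end
```

THEOREM 1. *For every specification $\varphi$, Algorithm $\varphi$-center is correct and runs in polynomial time. Consequently the $\varphi$-center problem, with symmetric weights satisfying the triangle inequality, has a deterministic polynomial-time $c$-approximation algorithm. The ratio $c$ and the exponent of the running time depend only on $\varphi$; in particular, they do not depend on $\Gamma$ or on the integers $\alpha_j$.*

PROOF. Any output is a clustering of diameter at most $c$, so its solution sets are feasible in $G^c$.

Suppose that some sets are feasible in $G$. By Lemmas 5 and 6, one of the partitions tried has a coloring that makes it a clustering with the same size vector. The state after adding a part depends only on the previous state and on the vector of that part. By induction, the inner loop therefore reaches the state of this clustering. The state determines the size vector and, by Lemma 4, the truth of $\psi$. So the algorithm produces an output.

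There are at most $(n+1)^{b^7}$ choices of $Z$. There are $O((n+1)^{|C|})$ states, and at most $(n+1)^{|C|}$ vectors for each part. The fixed sentence $\psi$ can be evaluated in polynomial time. Lemma 1 completes the proof. ∎

Running the algorithm for each size vector separately gives the set $\Sigma$ in $(*)$.

The output is stronger than feasibility in $G^c$, since its clusters are disjoint. This yields some assignment constraints as well. Suppose, for example, that at most $k$ centers may be opened and that each must be assigned at least $\alpha$ served clients. We specify only that each served client has a center nearby and that each center has $\alpha$ served clients nearby. In each output cluster that contains a center, we keep one center and assign to it all the served clients of the cluster.

## 6. Complexity results.

In this section we show that three natural strengthenings of Theorem 1 are false unless $P=NP$. Each reduction fixes an integer $c\ge1$, constructs a graph $G$, and uses the weights $\min\{\operatorname{dist}(x,y),c+1\}$. If there is a solution in $G$, a $c$-approximation algorithm must return one in $G^c$.

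THEOREM 2. *For every $c$ there is a specification $\varphi_c$ for which a $c$-approximation is NP-hard, even without size constraints or formulas $T_j$.*

PROOF. We reduce from 3-coloring graphs of maximum degree four, which is NP-complete [GJS]. Greedily give the vertices numbers from $1,\dots,5^{c+1}$, so that distinct vertices within distance $c+1$ get different numbers. Let $A_i$ be the set of vertices numbered $i$, and let $A'_i$ be the set of their neighbors.

The sentence $\varphi_c$ says that $S_1,S_2,S_3$ partition $V$. It also says that, for each $i$ and each $x\in A'_i$, some $y\in A_i$ satisfies $E(x,y)$ and lies in a different set $S_j$ from $x$.

In both $G$ and $G^c$, the only candidate for $y$ is the actual neighbor of $x$ numbered $i$. So in both graphs the solutions are exactly the proper 3-colorings of $G$. ∎

Next we allow connectivity requirements.

**Doubly connected set.** INSTANCE: Metric weights, a set $A\subseteq V$, a root $r\notin A$ and an integer $k$.

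TASK: Minimize $W$ so that there is a set $S\subseteq V-A$, with $r\in S$ and $|S|\le k$, for which both $S$ and $S\cup A$ induce connected subgraphs of $G(W)$.

THEOREM 3. *For every $c$, a $c$-approximation for doubly connected set is NP-hard.*

PROOF. Set cover is NP-hard to approximate within any constant [BGLR]. Take an instance with $N$ elements and optimum $\tau$, and put $M=2cN(c+1)$.

Build a tree rooted at $r$. For each set, attach to $r$ a path of length $M$, called its *stem*. For each element $e$ of the set, attach to the end of the stem a path of length $c+1$, called an *$e$-twig*. Finally, for each element $e$, join a new vertex to the tip of every $e$-twig by a path of length $c+1$. Let $A$ consist of the vertices outside the tree.

An optimal cover gives a solution in $G$ of size at most $1+\tau M+N(c+1)\le2\tau M$. By trying all $k$, a $c$-approximation algorithm finds a solution $S$ in $G^c$ of at most this size.

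Since $S\cup A$ is connected in $G^c$, the set $S$ contains a vertex of an $e$-twig for each $e$. The corresponding sets form a cover. A path of length at most $c$ between tree vertices stays in the tree. Since $S$ is connected in $G^c$ and contains $r$, it has at least $M/c$ vertices other than $r$ on the stem of each set in this cover. So the cover has size at most $2c\tau$. ∎

Finally we allow a binary relation to be chosen.

**Prescribed groups.** INSTANCE: Metric weights, and for each vertex one of the labels $O,R_1,R_2,R_3,B_1,B_2,B_3$.

TASK: Minimize $W$ so that $V$ can be partitioned into groups that are connected in $G(W)$, each with label multiset $\{O\}$, $\{R_i,B_i\}$ for some $i$, or $\{O,R_1,R_2,R_3\}$.

The groups have bounded size. So, given the relation "in the same group," feasibility is a first-order condition in which $E$ is not negated.

THEOREM 4. *For every $c$, a $c$-approximation for prescribed groups is NP-hard.*

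PROOF. We reduce from 3-dimensional matching [K]. Create a vertex labeled $O$ for each triple. For each element of the $i$th ground set, create a *spider*. It has a center labeled $R_i$ and one leg for each triple containing the element. A leg is a path of $2c$ further vertices labeled $B_i,R_i,\dots,B_i,R_i$, and its last vertex is adjacent to the vertex of its triple.

Given a perfect matching, group the vertex of each chosen triple with its three neighbors, and leave the other triple vertices alone. The rest of each spider splits into adjacent pairs. This is a solution in $G$.

Conversely, take a solution in $G^c$. Distinct triple vertices are at distance greater than $4c$, so each pair $\{R_i,B_i\}$ lies in one spider. A spider has one more $R_i$ than $B_i$. Hence exactly one of its vertices is in a group of four. Such a group has diameter at most $3c$, so its triple vertex is adjacent to each of the three spiders involved. The triples in these groups form a perfect matching. ∎

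Two other restrictions were already known to be necessary. Without symmetry, even the $k$-center problem has no constant ratio unless $P=NP$ [C]. With a superlogarithmic number of groups, the colorful $k$-center problem has none under the exponential time hypothesis [AAKZ].

## 7. Summary.

An intermediate solution of the kind that Hochbaum and Shmoys found for domination can be computed for every fixed first-order condition on vertex sets that uses adjacency positively. All prescribed sizes can be met exactly. The square of the graph must in general be replaced by a higher power, and Theorem 2 shows that this power has to depend on the condition unless $P=NP$.

We have not tried to make the power small, and we do not determine the best ratio for a given specification. It also remains open whether Theorem 1 extends to specifications with several distance bounds whose ratios are part of the input.
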